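# Null controllability and time optimal control for the three-dimensional heat equation with arbitrarily moving inverse-square potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat equation in a bounded $C^2$ domain of $\mathbb R^3$ with inverse-square potentials whose poles move along merely measurable paths. Suppose that the coupling constants have one sign and total size at most the Hardy constant $1/4$. We prove null controllability from any open set, during any set of times of positive measure, with a bound on the cost that is independent of the motion. The value $1/4$ is included, and for attractive potentials it cannot be increased. The same conclusion holds for time-dependent potentials of one sign whose absolute value is at most $\frac67(-\Delta)$ in the form sense. The proof compares the symmetric part of a fundamental solution of $\partial_t-\Delta-k^2$ with the Newtonian potential. As an application, the control of shortest duration that reaches zero at a prescribed time is unique and bang-bang. This holds for all these potentials under an $L^2$ constraint, and for continuously moving poles under a pointwise constraint.

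## 1. Introduction and the main results

Let $\Omega\subset\mathbb R^3$ be a bounded domain of class $C^2$ and let $\omega\subset\Omega$ be non-empty and open. We consider the controlled equation
$$
\begin{cases}\partial_tu-\Delta u-V(x,t)u=\chi_\omega f&\text{in }\Omega\times(s,\infty),\\ u=0&\text{on }\partial\Omega\times(s,\infty),\\ u(s)=u_0\in L^2(\Omega).\end{cases}\tag{1.1}
$$
The model potential is
$$
V(x,t)=\sum_{j=1}^J\frac{\mu_j}{|x-\xi_j(t)|^2},\qquad \mu_j\text{ all of the same sign},\qquad\sum_j|\mu_j|\le\frac14.\tag{1.2}
$$
The paths $\xi_j:\mathbb R\to\mathbb R^3$ are only measurable, so the poles may jump, collide and cross $\partial\Omega$. The number $1/4$ is the best constant in Hardy's inequality $\frac14\int|x|^{-2}w^2\le\int|\nabla w|^2$. Above it, positive solutions blow up instantaneously even for a fixed pole [BG].

More generally, call a measurable function $V$ on $\mathbb R^3\times\mathbb R$ *admissible* if it has one sign ($V\ge0$ or $V\le0$) and satisfies one of the following conditions.

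- **(P)** For a.e. $t$ there is a positive measure $\nu_t$ on $\mathbb R^3$ of mass $1/4$ with $|V(x,t)|\le\int|x-y|^{-2}\,d\nu_t(y)$ for a.e. $x$.
- **(F)** For a.e. $t$ and all $w\in C_c^\infty(\mathbb R^3)$, $\ \int|V(x,t)|w^2\,dx\le\frac67\int|\nabla w|^2dx$.

Condition (P) covers (1.2). Condition (F) allows singularities on moving surfaces, and it does not imply $V(\cdot,t)\in L^p_{loc}$ for any $p>1$.

In both cases $Q_t(w)=\int(|\nabla w|^2-V(\cdot,t)w^2)\,dx\ge0$. Hence the truncations $V_m=\max(-m,\min(V,m))$ generate positivity preserving contractions $U_m(t,s)$ on $L^2(\Omega)$. These operators and their adjoints are monotone in $m$ on non-negative data, so they converge strongly. We denote the limit by $U(t,s)$ and define the solution of (1.1) by Duhamel's formula. For a fixed pole this is the usual semigroup solution of [VZ].

For a fixed pole, null controllability up to the Hardy constant was proved in [VaZ] under a geometric condition, and in [E] from any open set. Lu, Wu and Zhang [LWZ] extended it to measurable control sets, deduced the bang-bang property of time optimal controls, and asked what happens for time-dependent singularities. The Carleman weights behind these results are centered at the pole, so moving them with the pole requires derivatives of its path. Existence of solutions with a moving pole was studied in [CHTY].

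A second line of work treats the potential as a perturbation. Parabolic unique continuation holds when $V$ is sufficiently small in $L^\infty_tL^{n/2}_x$ [EV, KT] or in $L_t^\infty L_x^{n/2,\infty}$ [JLR]. The latter result covers (1.2) for sufficiently small couplings. Recent quantitative results concern bounded potentials [WZ], subcritical mixed norms [ABG], and time-independent $L^q$ potentials with $q>(n+1)/2$ [LT]. For the Laplacian in $\mathbb R^3$, unique continuation is known for Kato class potentials [S] and for potentials with a small form bound [KS]. We know of no earlier controllability result that reaches the Hardy constant for a rough motion, or that treats time-dependent potentials under a form bound alone.

**Theorem 1.1.** *For each $\varepsilon>0$ there is $C=C(\Omega,\omega,\varepsilon)$ with the following property. Let $V$ be admissible, let $T>0$, and let $E\subset(0,T)$ have positive measure. For every $u_0\in L^2(\Omega)$ there is a control $f$, vanishing outside $\omega\times E$, such that the solution of (1.1) with $s=0$ satisfies $u(T)=0$, and*
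$$\|f\|_{L^\infty(0,T;L^2(\omega))}\le C\exp\big(C|E|^{-1-\varepsilon}\big)\|u_0\|_{L^2(\Omega)}.$$

The theorem fails if the mass $1/4$ in (P) is replaced by any $\mu>1/4$. Indeed, for $x_0\in\Omega$ the first Dirichlet eigenvalue $-\Lambda_m$ of $-\Delta-\min(\mu|x-x_0|^{-2},m)$ tends to $-\infty$. Projecting the equation on the normalized first eigenfunction shows that any null control of this eigenfunction has norm at least $\Lambda_m$.

We now formulate the time optimal control problem. Since the equation is not autonomous, we fix the arrival time $T$ and minimize the duration. For $M>0$ and $p\in\{2,\infty\}$, let $\mathcal U_p^M$ be the set of controls with $\|f(t)\|_{L^p(\omega)}\le M$ for a.e. $t$. Given $u_0\neq0$, consider
$$
(TP)^M_p:\quad T^*=\inf\Big\{\ell>0:\ U(T,T-\ell)u_0+\int_{T-\ell}^TU(T,t)\chi_\omega f(t)\,dt=0\ \text{ for some }f\in\mathcal U_p^M\Big\}.
$$
For a fixed pole and $p=\infty$, this is the problem studied in [LWZ].

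**Theorem 1.2.** *Assume either that $p=2$ and $V$ is admissible, or that $p=\infty$ and $V$ is given by (1.2) with continuous paths. Then $0<T^*<\infty$, and $(TP)_p^M$ has a unique optimal control $f^*$ on $\omega\times(T-T^*,T)$. It is bang-bang: $\|f^*(t)\|_{L^2(\omega)}=M$ a.e. if $p=2$, and $|f^*(x,t)|=M$ a.e. if $p=\infty$.*

Our strategy uses weights that ignore the poles. The main new ingredient is Lemma 2.3. Because $V$ has one sign, only the symmetric part of $(\partial_t-\Delta-k^2)^{-1}$ enters the energy identity, and we show that this part obeys Hardy's inequality with the sharp constant, whatever the motion. Domination by the Newtonian kernel in $\mathbb R^3$ is an idea from the elliptic works [S, KS].

Conditions (P) and (F) involve one time at a time. They are therefore preserved by reparametrizations of time and by time-dependent translations and dilations $V(x,t)\mapsto\rho(t)^2V(\rho(t)x+\xi(t),t)$. In particular, the Galilean and Appell transformations preserve admissibility, and they turn Lemma 2.3 into a Carleman estimate. Passing from linear to convex weights is a familiar device (compare [W]). The subsequent use of one-time interpolation inequalities and telescoping series follows [EFV, PW, AEWZ].

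We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\|\cdot\|_A$ for that of $L^2(A)$, and $B_r=B_r(0)$. We set $d(x)=\operatorname{dist}(x,\partial\Omega)$ and $P=\partial_t-\Delta-V$. The space $H^{2,1}$ consists of functions with two space derivatives and one time derivative in $L^2$. Solutions are real-valued. Positive constants $c,C$ may change between lines.

Section 2 proves the observability inequalities, Section 3 proves the two theorems, and Section 4 lists open questions. The Appendix contains the proof of Lemma 2.3.

## 2. Observability inequality from measurable subsets

In this section, a solution means a solution of (1.1) with $f=0$.

**Theorem 2.1.** *(i) Under the assumptions of Theorem 1.1, there is $C=C(\Omega,\omega,\varepsilon)$ such that every solution on $(0,T)$ satisfies*
$$\|u(T)\|\le C\exp\big(C|E|^{-1-\varepsilon}\big)\int_E\|u(t)\|_\omega\,dt.$$
*(ii) Let $V$ be given by (1.2) with continuous paths, and let $\mathcal D\subset\Omega\times(0,T)$ have positive measure. Then every solution on $(0,T)$ satisfies*
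$$\|u(T)\|\le C(\Omega,\mathcal D,V)\int_{\mathcal D}|u|\,dx\,dt.$$

It suffices to treat the truncations $V_m$, uniformly for large $m$. We therefore assume throughout this section that $V$ is bounded and admissible. The constants in Subsections 2.1–2.4 do not depend on $V$.

The section has five parts: energy estimates, an estimate for the shifted heat operator, a Carleman estimate, an interpolation inequality, and the proof of the theorem.

### 2.1. Energy estimates

Solutions are locally in $H^{2,1}$ and satisfy
$$\|u(t)\|^2+2\int_s^tQ_r(u(r))\,dr=\|u(s)\|^2.\tag{2.1}$$
In particular, $\|u(t)\|$ is non-increasing. At the critical constant $Q_t$ does not control the $H^1$ norm, so we use the following substitutes.

**Lemma 2.2.** *For a.e. $t$ and all $w\in H_0^1(\Omega)$, extended by zero:*

*(a) $Q_t(w)\ge c(\Omega)\|w\|^2$, and $\|w\|^2_{W^{1,3/2}(B_1)}\le C(Q_t(w)+\|w\|^2)$ with $C$ absolute;*

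*(b) $\|w\|^2\le2\|w\|^2_{\{d\ge\delta\}}+C(\Omega)\delta^2Q_t(w)$ for all sufficiently small $\delta>0$.*

*Moreover, for $s<t$ and $r<r'$, every solution satisfies*
$$\|u(t)\|_{B_r}\le\|u(s)\|_{B_{r'}}+e^{-(r'-r)^2/(4(t-s))}\|u(s)\|.\tag{2.2}$$

*Proof.* We first show that
$$\|\nabla w\|_{L^{3/2}}^2\le C\ell\,Q_t(w)\quad\text{if }w\text{ is supported in a ball of radius }\ell.\tag{2.3}$$
By scaling, take the ball to be $B_1$. The case (F) is immediate. In the case (P), averaging with respect to $4\nu_t$ reduces the claim to $V=\frac14|x-y|^{-2}$. For $|y|>3$ it follows from Poincaré's inequality. For $|y|\le3$ it is the improved Hardy inequality of [VZ] in $B_4(y)$. That inequality states that, in a bounded domain and for $1\le q<2$, the critical Hardy form dominates $c\|\nabla w\|_{L^q}^2$ on $H^1_0$.

If $\sum\chi_i^2=1$, then $\sum Q_t(\chi_iw)=Q_t(w)+\sum\|w\nabla\chi_i\|^2$, and all the terms are non-negative. Together with (2.3) and Sobolev's inequality, this gives (a).

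For (b), choose such a partition at scale $\ell\ge\delta$. The layer $\{x\in\Omega:d(x)<\delta\}$ meets each of its balls in measure at most $C\delta\ell^2$. Thus
$$\|w\|^2_{\{d<\delta\}}\le C(\delta\ell^2)^{1/3}\sum_i\|\chi_iw\|_{L^3}^2\le C(\delta/\ell)^{1/3}\big(\ell^2Q_t(w)+\|w\|^2\big).$$
Take $\ell$ to be a large fixed multiple of $\delta$.

Finally, (2.2) is the Davies–Gaffney estimate. For $\phi=-\gamma\operatorname{dist}(x,B_r)$, the inequality $Q_t\ge0$ gives $\frac d{dt}\|e^\phi u\|^2\le2\gamma^2\|e^\phi u\|^2$. Apply this, with $\gamma=(r'-r)/(2(t-s))$, to the solution issued from the part of $u(s)$ outside $B_{r'}$. ∎

### 2.2. The shifted heat operator

Let $(\eta,\sigma)$ be the Fourier variables dual to $(x,t)$, and put
$$X=|\eta|^2,\qquad\lambda=X-1,\qquad S=\operatorname{Re}\frac1{\lambda+i\sigma}=\frac{\lambda}{\lambda^2+\sigma^2}.$$
We identify a Fourier multiplier with the operator it defines. Since $|\lambda+i\sigma|^{-1}$ is locally integrable and bounded at infinity, $\langle f,Sf\rangle$ is well defined for compactly supported $f\in L^2(\mathbb R^4)$. For a function $f$ on $\mathbb R^3$, with $\hat f(\eta)=\int e^{-ix\cdot\eta}f\,dx$, define a translation invariant norm by
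$$[f]^2=\sup_{\rho>0}\frac{\rho}{\rho^{1/2}+\rho^{-1/2}}\int_{\mathbb S^2}|\hat f(\rho e)|^2\,de.$$

The next lemma is proved in the Appendix.

**Lemma 2.3.** *Let $v\in L^2(\mathbb R^4)$ be real with compact support, let $f=Vv$, and let $\varsigma=\pm1$ be the sign of $V$. Then, with an absolute constant $c>0$,*
$$c\int[f(t)]^2dt\le\iint|V|v^2\,dx\,dt-\varsigma\langle f,Sf\rangle.$$

It implies that an approximate solution of $(P-k^2)v=0$ cannot remain concentrated in a small ball for long.

**Lemma 2.4.** *Let $\frac1{20}\le k\le2$ and $40\le\varrho\le h$. Let $v\in H^{2,1}(\mathbb R^4)$ be real with compact support in $\mathbb R^3\times I$, where $I$ is an interval of length $h$. Suppose that $(P-k^2)v=g_1+g_2$. If $\mathcal T\subset\mathbb R^4$ is a measurable set whose time slices are balls of radius $\varrho$, then*
$$\|v\|_{L^2(\mathcal T)}\le Ch^{3/4}\varrho^{1/4}\big(\|g_1\|_{L^2}+\|g_2\|_{L^2_tL^{3/2}_x}\big),$$
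*with $C$ absolute.*

*Proof.* By parabolic scaling, enlarging $I$ if necessary, we may assume $k=1$ and $2\le\varrho\le h$. Put $f=Vv$ and $g=g_1+g_2$. Hats denote Fourier transforms in $x$ only. Set
$$A^2=\int[f(t)]^2dt,\qquad G^2=\iint\frac{|\hat g(\eta,t)|^2}{1+|\eta|}\,d\eta\,dt.$$
Lemma 2.3 shows that $A<\infty$. Since $L^{3/2}\subset H^{-1/2}$, we have $G\le C(\|g_1\|_{L^2}+\|g_2\|_{L^2L^{3/2}})$.

For $0<\ell\le\frac12$, let $m_\ell=\min(1/\ell,1/|\lambda|)$. Polar coordinates give
$$\iint m_\ell^2(1+|\eta|)|\hat f|^2\,d\eta\,dt\le C\ell^{-1}A^2,\qquad m_\ell^2(1+|\eta|)\le C\ell^{-2}.\tag{2.4}$$

For $\lambda\ne0$ we have $\hat v=(\partial_t+\lambda)^{-1}(\hat f+\hat g)$. The kernel of this inverse is supported on a half-line and bounded by $e^{-|\lambda t|}$. Its norm on $L^2(I)$ is therefore at most $m_{1/h}$. Since $\iint|V|v^2=\varsigma\langle f,v\rangle$, Lemma 2.3 and (2.4) give
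$$A^2\le C\int m_{1/h}\|\hat f(\eta,\cdot)\|_{L^2}\|\hat g(\eta,\cdot)\|_{L^2}\,d\eta\le Ch^{1/2}AG.$$
Thus $A\le Ch^{1/2}G$.

Take $\ell=(h\varrho)^{-1/2}\in[1/h,1/2]$, and split $v=v_0+v_1$ according to $|\lambda|\le\ell$ or $|\lambda|>\ell$. The formula for $\hat v$ and (2.4) yield
$$\|v_0\|_{L^2}\le ChG,\qquad\|v_1\|_{L^2}\le C(\ell^{-1/2}A+\ell^{-1}G)\le C(h/\ell)^{1/2}G.$$
Divide the shell $\{|\lambda|\le\ell\}$ into three pieces, with $|\eta_i|\ge|\eta|/\sqrt3$ on the $i$-th piece. The sections of that piece in the direction $\eta_i$ have length at most $C\ell$. Cauchy–Schwarz in $\eta_i$ and Plancherel in the other two variables give $\|v_0\|_{L^2(\mathcal T)}\le C(\varrho\ell)^{1/2}\|v_0\|_{L^2}$. Both contributions are at most $Ch^{3/4}\varrho^{1/4}G$. ∎

### 2.3. Carleman estimate

Let $b=\frac1{100}$ and $a=\frac14-b$. For $0<\kappa\le\frac14$, $\tau\ge1$ and $t<0$, put
$$\Lambda=16^{1/\kappa},\qquad z=-\frac1{\tau t},\qquad\varphi(r,z)=a\Big(\frac{z^{1-\kappa}-\kappa}{1-\kappa}-zr^2\Big),\qquad\Phi(x,t)=\tau\varphi(|x|,z).$$

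**Lemma 2.5.** *There are absolute constants $\kappa$ and $\tau_0$ such that*
$$\|e^\Phi u\|_{L^2(\mathbb R^4)}\le\|e^\Phi Pu\|_{L^2_tL^{3/2}_x}$$
*for all $\tau\ge\tau_0$ and all real $u\in H^{2,1}(\mathbb R^4)$ supported in $\{|x|\le1,\ \Lambda^{-1}\le z\le\Lambda\}$.*

*Proof.* Let $\kappa=K^{-2}$, where $K\ge2$ will be chosen later. The constants below are independent of $K$, provided that $\tau$ is large in terms of $K$.

We apply the Appell transformation
$$s=-1/t,\qquad y=sx,\qquad\tilde u(y,s)=s^{-3/2}e^{-|y|^2/(4s)}u(x,t),\qquad\tilde V(y,s)=s^{-2}V(x,t).$$
Extended by zero outside $\tau/\Lambda\le s\le\Lambda\tau$, the potential $\tilde V$ is bounded and admissible. The function $\tilde u$ is supported in $|y|\le s$, and
$$g:=(\partial_s-\Delta_y-\tilde V)\tilde u=s^{-7/2}e^{-|y|^2/(4s)}Pu.$$
The new weight is
$$\Psi=\Phi+\frac{|y|^2}{4s}=\frac{b|y|^2}s+\psi(s),\qquad\psi(s)=\tau\varphi(0,s/\tau).$$
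On the relevant interval, $\psi'=a(s/\tau)^{-\kappa}\in[a/16,16a]$ and $\psi''=-\kappa\psi'/s$.

Choose $\theta\in C_c^\infty(-1,1)$ with $\sum_j\theta(\cdot-j)^2=1$. Put $\theta_j(s)=\theta(\sqrt s/K-j)$ and $s_j=K^2j^2$. Then $\theta_j$ is supported in an interval of length $4K\sqrt{s_j}$, and $\sum_j(\theta_j')^2\le C/(K^2s)$. For the indices with $\theta_j\tilde u\neq0$, the ratio $s/s_j$ tends to $1$ uniformly on this interval as $\tau\to\infty$.

For such an index $j$ and for $p\in B_1$, introduce the affine function
$$L=b(2p\cdot y-|p|^2s)+\psi(s_j)+\psi'(s_j)(s-s_j).$$
Since $\kappa K^2=1$, Taylor's formula gives
$$\Psi-L=\frac{b|y-ps|^2}{s}+O(1)\quad\text{on the support of }\theta_j.\tag{2.5}$$
The function $v=\theta_je^L\tilde u$ satisfies
$$(\partial_s+4bp\cdot\nabla-\Delta-\tilde V-k^2)v=e^L(\theta_j'\tilde u+\theta_jg),\qquad k^2=\psi'(s_j)-b(1-4b)|p|^2.$$
Here $a/16=0.015$, $16a=3.84$ and $b(1-4b)=0.0096$, so $\frac1{20}\le k\le2$ for large $\tau$.

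The substitution $y\mapsto y+4bps$ removes the drift and preserves admissibility. We may therefore apply Lemma 2.4 with $\varrho=\sqrt{s_j}$ and $h=4K\sqrt{s_j}$. In view of (2.5),
$$
\iint_{|y-ps|<\sqrt{s_j}}\theta_j^2e^{2\Psi}\tilde u^2\le CK^{3/2}s_j\Big(\iint(\theta_j')^2e^{-2b|y-ps|^2/s}e^{2\Psi}\tilde u^2+\int\theta_j^2\|e^\Psi g\|^2_{L^{3/2}}\,ds\Big).
$$
For $|y|\le s$, the set of $p\in B_1$ with $|y-ps|<\sqrt{s_j}$ has measure at least $cs^{-3/2}$. The integral of the Gaussian factor in $p$ is at most $Cs^{-3/2}$. Multiplying by $s_j^{1/2}$, integrating in $p$ and summing in $j$, we obtain
$$\iint s^{-1}e^{2\Psi}\tilde u^2\le CK^{-1/2}\iint s^{-1}e^{2\Psi}\tilde u^2+CK^{3/2}\int s^{3/2}\|e^\Psi g\|_{L^{3/2}}^2\,ds.$$

Fix $K$ so that the first term on the right is absorbed. At each time,
$$\|e^\Psi\tilde u\|_{L^2_y}=\|e^\Phi u\|_{L^2_x},\qquad\|e^\Psi g\|_{L^{3/2}_y}=s^{-3/2}\|e^\Phi Pu\|_{L^{3/2}_x}.$$
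Since $ds=s^2dt$ and $s$ is comparable to $\tau$, the asserted inequality follows with the constant $C(K)\tau^{-1/4}$. This is at most $1$ for large $\tau$. ∎

### 2.4. Interpolation inequality

From now on $\kappa$ and $\Lambda$ are fixed. Write $t(z)=-1/(\tau z)$, $t_0=t(1/\Lambda)$ and $t_2=t(\Lambda/2)$. For $\tau^{-1}\le\delta\le\kappa/4$, let
$$\Phi_\delta(t)=\tau\varphi(\sqrt{1-\delta},z)=\tau\big(\varphi(1,z)+a\delta z\big).$$
For $\Lambda^{-1}\le z\le\Lambda$ we have
$$\varphi(1,1)=0,\qquad\varphi(1,z)\le-c(z-1)^2,\qquad\Phi_\delta'(t)=a\tau^2z^2(z^{-\kappa}-1+\delta).\tag{2.6}$$

**Lemma 2.6.** *Suppose that $B_1\subset\Omega$. Let $u$ be a solution for $t\ge t_0$, and put*
$$N=\max_{t_0\le t\le t(\Lambda)}e^{\Phi_\delta(t)}\|u(t)\|.$$
*For large $\tau$, with absolute constants,*
$$\|e^{\Phi_\delta}u\|_{L^2(B_{1-2\delta}\times(t(1/2),t(2)))}\le e^{C\tau}\|u(t_2)\|_{B_{1/2}}+\tau^3e^{-a\tau\delta/2}N+e^{-c\tau}\|u(t_0)\|.$$

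*Proof.* Choose $\chi\in C_c^\infty(B_1)$ equal to $1$ on $\{|x|^2\le1-\delta\}$, with $|\nabla^i\chi|\le C\delta^{-i}$ for $i\le2$. Choose $\vartheta\in C_c^\infty(t_0,t_2+\tau^{-2})$ equal to $1$ on $[t(2/\Lambda),t_2]$, with $0\le\vartheta\le1$ and $|\vartheta'|\le C\tau^2$. We apply Lemma 2.5 to $\vartheta\chi u$, for which
$$P(\vartheta\chi u)=\vartheta'\chi u-\vartheta(2\nabla\chi\cdot\nabla u+u\Delta\chi).$$
There are three contributions.

*The initial cutoff.* For $z\le2/\Lambda$ we have $z^{1-\kappa}\le2\cdot8^{-1/\kappa}\le\kappa/2$, so $\varphi\le-a\kappa/2$. The contribution is at most $e^{-c\tau}\|u(t_0)\|$.

*The final cutoff.* For $z\ge\Lambda/2$ we have $z^{-\kappa}/(1-\kappa)\le1/9$, so $\varphi\le-a\kappa$ outside $B_{1/3}$. Inside this ball $\Phi\le C\tau$, and (2.2) gives
$$\|u(t)\|_{B_{1/3}}\le\|u(t_2)\|_{B_{1/2}}+e^{-\tau^2/144}\|u(t_0)\|\qquad(t_2\le t\le t_2+\tau^{-2}).$$
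The contribution is at most $e^{C\tau}\|u(t_2)\|_{B_{1/2}}+e^{-c\tau}\|u(t_0)\|$.

*The spatial cutoff.* On the support of $\nabla\chi$ we have $\Phi\le\Phi_\delta$. Divide the time interval into $O(\tau)$ pieces of length at most $\tau^{-2}$. By (2.6), $\Phi_\delta$ varies by $O(1)$ on each piece. By (2.1) and Lemma 2.2(a), the $L^2_tW^{1,3/2}(B_1)$ norm of $u$ on a piece is at most $C$ times the value of $\|u\|$ at its left endpoint. The contribution is at most $C\delta^{-2}\tau^{1/2}N\le\tau^3N$.

On the set in the statement, $\vartheta\chi=1$ and $\Phi\ge\Phi_\delta+a\tau\delta/2$. The lemma follows. ∎

We first use this estimate with $\delta$ fixed.

**Lemma 2.7.** *Let $\mathcal K\subset\Omega$ be compact. There are $C,\tau_0$, depending only on $\Omega,\omega,\mathcal K$, such that for $\tau\ge\tau_0$ every solution on $[t-1/\tau,t]$ satisfies*
$$\|u(t)\|_{\mathcal K}\le e^{C\tau}\|u(t)\|_\omega+e^{-\tau}\|u(t-1/\tau)\|.$$

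*Proof.* Write $A\prec A'$ if an inequality of this form holds with $A,A'$ in place of $\mathcal K,\omega$. Since $\|u\|$ is non-increasing, we may replace $\tau$ by any large fixed multiple. It follows that the relation is transitive and stable under finite unions on the left.

Suppose that $B_1\subset\Omega$. Continue the solution forward in time and take $\delta=\kappa/4$ in Lemma 2.6. The function $\Phi_\delta$ attains its maximum, which is non-negative, at $z=(1-\delta)^{-1/\kappa}\in[1,\frac43]$. Also $N\le e^{\max\Phi_\delta}\|u(t_0)\|$. Averaging over a time interval of length $\tau^{-2}$ around the maximum, we find $t'\in(t(1/2),t(2))$ with
$$\|u(t')\|_{B_{7/8}}\le e^{C\tau}\|u(t_2)\|_{B_{1/2}}+e^{-c\tau}\|u(t_0)\|.$$
Since $0<t_2-t'\le2/\tau$, (2.2) gives a bound of the same form for $\|u(t_2)\|_{B_{3/4}}$.

By translation and scaling, $B_{3R/4}(x)\prec B_{R/2}(x)$ whenever $B_R(x)\subset\Omega$. In particular, $B_{R/2}(x')\prec B_{R/2}(x)$ if $|x'-x|\le R/4$. Finitely many chains of such balls join $\omega$ to a cover of $\mathcal K$. ∎

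Letting $\delta$ shrink as $\tau$ grows, we reach all of $\Omega$ without a boundary Carleman estimate.

**Lemma 2.8.** *Let $0<\varepsilon\le\frac12$. There are $C,\tau_0$, depending only on $\Omega,\omega,\varepsilon$, such that for $\tau\ge\tau_0$ every solution on $[t-1/\tau,t]$ satisfies*
$$\|u(t)\|\le e^{C\tau}\|u(t)\|_\omega+e^{-\tau^{1-\varepsilon}}\|u(t-1/\tau)\|.$$

*Proof.* Since $\Omega$ is $C^2$, we may assume after a dilation that every $x\in\Omega$ lies in a ball $B_1(x_0)\subset\Omega$ with $|x-x_0|=(1-d(x))_+$. Put $\mathcal K=\{x\in\Omega:d(x)\ge\frac12\}$. By Lemma 2.7, a time translation and a change of $\tau$ by a fixed factor, it suffices to prove
$$\|u(t_2)\|\le e^{C\tau}\|u(t_2)\|_{\mathcal K}+e^{-\tau^{1-\varepsilon}}\|u(t_0)\|.\tag{2.7}$$
We may assume that $\|u(t_2)\|>e^{-\tau^{1-\varepsilon}}\|u(t_0)\|$. Set
$$\beta=\tau^{-\varepsilon/2},\qquad h=(\beta\tau^2)^{-1},\qquad\delta=\gamma\sqrt h=\gamma\tau^{-1+\varepsilon/4},$$
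where $\gamma\in(0,1]$ will be fixed below.

Let the maximum defining $N$ be attained at $t_1=t(z_1)$. Evaluation at $z=1$ shows that $N\ge\|u(t_2)\|$. Hence $\Phi_\delta(t_1)\ge-\tau\beta^2$. As $\delta\le\beta^2$, (2.6) gives $|z_1-1|\le C\beta$.

On $I=(t_1-h,t_1)$, the variable $z$ changes by at most $C\tau h\le C\beta$. Thus $I\subset(t(1/2),t(2))$, and $|\Phi_\delta'|\le C\beta\tau^2=C/h$ on $I$. By the choice of $t_1$, it follows that $\|u(t_1-h)\|\le C\|u(t_1)\|$, with $C$ independent of $\gamma$. Integrating Lemma 2.2(b) over $I$ and using (2.1), we get
$$h\|u(t_1)\|^2\le2\int_I\|u\|^2_{\{d\ge3\delta\}}\,dt+C\gamma^2h\|u(t_1)\|^2.$$
Fix $\gamma$ so that the last term is absorbed. Then
$$N\le C\tau\|e^{\Phi_\delta}u\|_{L^2(\{d\ge3\delta\}\times I)}.$$

If $d(x)\ge3\delta$, then $B_\delta(x)\subset B_{1-2\delta}(x_0)$ for the center $x_0$ above. Thus $O(\tau^3)$ balls $B_{1-2\delta}(x_0)$ cover $\{d\ge3\delta\}$, and each satisfies $B_{1/2}(x_0)\subset\mathcal K$. Lemma 2.6 now gives
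$$N\le e^{C\tau}\|u(t_2)\|_{\mathcal K}+C\tau^7e^{-a\gamma\tau^{\varepsilon/4}/2}N+e^{-c\tau}\|u(t_0)\|.$$
For large $\tau$ the middle term is absorbed, and (2.7) follows. ∎

### 2.5. Proof of Theorem 2.1

**Step 1: the telescoping series.** Put $o(t)=\|u(t)\|_\omega$ and $q=1+1/\varepsilon$. Apply Lemma 2.8 with $1/(2q)$ in place of $\varepsilon$ and with $\tau=j^q$. For all large integers $j$ and all $t\in E$ with $t\ge j^{-q}$,
$$\|u(t)\|\le e^{Cj^q}o(t)+e^{-j^{q-1/2}}\|u(t-j^{-q})\|.\tag{2.8}$$

Let $j_1$ be a large integer independent of $E$, and let $j_0\ge j_1$ be the least integer with $2\sum_{j\ge j_0}j^{-q}<|E|$. Then $j_0^q\le C(1+|E|^{-1-\varepsilon})$. Choose times $T=\ell_{j_0}>\ell_{j_0+1}>\dots>0$ such that $E_j=E\cap(\ell_{j+1},\ell_j)$ has measure $2j^{-q}$.

The part of $E_j$ where $t\ge\ell_{j+1}+j^{-q}$ has measure at least $j^{-q}$. Averaging (2.8) over it gives
$$\|u(\ell_j)\|\le e^{C_1j^q}\int_{E_j}o\,dt+e^{-j^{q-1/2}}\|u(\ell_{j+1})\|.$$
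We take $j_1$ so large that $j^{q-1/2}\ge C_1((j+1)^q-j^q)$ for $j\ge j_1$. Then
$$e^{-C_1j^q}\|u(\ell_j)\|-e^{-C_1(j+1)^q}\|u(\ell_{j+1})\|\le\int_{E_j}o\,dt.$$
Summation over $j\ge j_0$ proves (i).

**Step 2: real-analyticity away from the poles.** In case (ii), the graphs of the paths form a closed null set. We can therefore find a cylinder $B_{4r}\times I\subset\Omega\times(0,T)$ free of poles, with $r\le\frac12$, such that $\mathcal D\cap(B_{r/4}\times I)$ has positive measure. Here we have moved its center to the origin. On $B_{3r}\times I$ all sufficiently high truncations coincide with (1.2), and $|\partial_x^\alpha V|\le A^{|\alpha|+1}|\alpha|!$ for some $A$.

Let $[t-1/\tau,t]\subset I$. The local maximum estimate gives
$$M_0:=\sup_{B_{2r}\times[t-1/(2\tau),t]}|u|\le C\tau^{3/4}\|u(t-1/\tau)\|.$$
For an integer $n\ge\tau$ and $1\le j\le n$, let $M_j$ be the supremum of $|\partial_x^\alpha u|$, $|\alpha|=j$, on $B_{2r-jr/n}\times[t-(n-j)r^2/n^2,t]$. The interior gradient estimate for the heat operator at scale $r/n$ and Leibniz's rule give
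$$M_{j+1}\le C\Big(\frac nrM_j+\frac rn\sum_{i=0}^jA^{i+1}n^iM_{j-i}\Big),\qquad0\le j<n.$$
By induction, $M_j\le(Ln)^jM_0$ with $L=L(A,r)$. Take $n=\max(|\alpha|,\lceil\tau\rceil)$ and use $n^j\le e^nj!$. This gives
$$|\partial_x^\alpha u(x,t)|\le H(eL)^{|\alpha|}|\alpha|!\quad(x\in B_r),\qquad H=e^{C\tau}\|u(t-1/\tau)\|.$$

**Step 3: propagation of smallness.** We use the following result [Ve, AEWZ]. Suppose that $|\partial^\alpha w|\le HL_1^{|\alpha|}|\alpha|!$ on $B_r$, and that $D\subset B_{r/4}$ has measure at least $\gamma>0$. Then
$$\|w\|_{L^\infty(B_{r/2})}\le CH^{1-\vartheta}\|w\|_{L^1(D)}^\vartheta,$$
where $C$ and $\vartheta\in(0,1)$ depend only on $r,L_1,\gamma$.

By Fubini's theorem, there are $\gamma>0$ and a set $E\subset I$ of positive measure on which the slices satisfy $|\mathcal D_t\cap B_{r/4}|\ge\gamma$. For $t\in E$, Step 2 and Young's inequality yield
$$\|u(t)\|_{B_{r/2}}\le e^{C\tau}\|u(t)\|_{L^1(\mathcal D_t)}+e^{-\tau}\|u(t-1/\tau)\|.$$
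Combine this, at a large multiple of $\tau$, with Lemma 2.8 for $\omega=B_{r/2}$. We obtain (2.8) within $I$, with $o(t)=\|u(t)\|_{L^1(\mathcal D_t)}$. Step 1 on the interval $I$, followed by (2.1), proves (ii). ∎

## 3. Proof of Theorems 1.1 and 1.2

We first deduce controllability by duality and then solve the time optimal problem. The potential may now be unbounded.

### 3.1. Controllability from measurable sets

**Corollary 3.1.** *Theorem 1.1 holds. In addition, under the assumptions of Theorem 2.1(ii) with $\mathcal D\subset\omega\times(0,T)$, every $u_0$ can be driven to zero at time $T$ by a control vanishing outside $\mathcal D$ and satisfying $\|f\|_{L^\infty}\le C\|u_0\|$.*

*Proof.* For $w_T\in L^2(\Omega)$, put $w(t)=U(T,t)^*w_T$. Then $w(T-t)$ is the solution associated with the potential $V(x,T-t)$, so Theorem 2.1 applies to it. Hence the functional $w\mapsto-\langle u_0,w(0)\rangle$ is well defined and bounded on the restrictions of these solutions to $\omega\times E$, in the norm of $L^1(E;L^2(\omega))$.

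By the Hahn–Banach theorem, it is represented by some $f\in L^\infty(E;L^2(\omega))$ with the stated bound. The controlled state then satisfies
$$\langle u(T),w_T\rangle=\langle u_0,w(0)\rangle+\int_E\int_\omega fw\,dx\,dt=0$$
for all $w_T$. The second assertion follows in the same way, using $L^1(\mathcal D)$. ∎

### 3.2. Bang-bang property and uniqueness

We adapt the argument used in [PW, LWZ].

**Step 1: existence.** For $w\in H_0^1(\Omega)$ we have $Q_t(w)\le2\|\nabla w\|^2$. Test the truncated equation with $w$, and use (2.1) and the Cauchy–Schwarz inequality for $Q_t$. In the limit,
$$\|U(t,s)w-w\|^2\le2\langle w-U(t,s)w,w\rangle\le2(t-s)^{1/2}\|\nabla w\|\,\|w\|.$$
By density, $U$ is strongly continuous in both time variables.

By Lemma 2.2(a), $\|U(t,s)\|\le e^{-c(t-s)}$. For large $\ell$, the state $U(T-1,T-\ell)u_0$ is therefore so small that Corollary 3.1 drives it to zero on $(T-1,T)$ with a control in $\mathcal U_p^M$. Hence $T^*<\infty$.

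Take a minimizing sequence, and extend each control by zero before its starting time. A weak $L^2$ limit of a subsequence belongs to $\mathcal U_p^M$, and strong continuity shows that it is optimal. Since $u_0\ne0$, we also have $T^*>0$.

**Step 2: bang-bang property.** Let $f^*$ be optimal, with state $u^*$ and starting time $s^*=T-T^*$. Suppose that it is not bang-bang. Then there are $\gamma>0$ and $s_1\in(s^*,T)$ such that the constraint holds with $M-\gamma$ in place of $M$ on a set of positive measure. This set has the form $\omega\times E$ with $E\subset(s_1,T)$ if $p=2$, and it is a subset of $\omega\times(s_1,T)$ if $p=\infty$.

Start from $u_0$ at a later time $s\in(s^*,s_1)$ and apply $f^*$. The final state is $U(T,s_1)y_s$, where
$$y_s=U(s_1,s)\big(u_0-u^*(s)\big)\to0\qquad\text{as }s\downarrow s^*.$$
By Corollary 3.1, a control supported in the above set drives $y_s$ to zero on $(s_1,T)$. Its norm is at most $C\|y_s\|$, with $C$ independent of $s$, and this is at most $\gamma$ for $s$ near $s^*$. Adding this control to $f^*$ gives an element of $\mathcal U_p^M$ that reaches zero in time $T-s<T^*$, a contradiction.

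**Step 3: uniqueness.** The average of two optimal controls is optimal, so all three are bang-bang. The parallelogram identity, in $L^2(\omega)$ for $p=2$ and in $\mathbb R$ for $p=\infty$, forces the two controls to agree almost everywhere. This proves Theorem 1.2. ∎

## 4. Conclusion

In three dimensions, for attractive poles, the Hardy constant is exactly the threshold for null controllability that is uniform over all motions and truncations. No regularity of the motion is needed, even at the threshold. The following questions are not settled here.

- The proof of Lemma 2.3 uses the fact that the Helmholtz kernel in $\mathbb R^3$ has the same modulus as the Newtonian kernel. It does not give the Hardy constant in dimensions $n\ge4$.
- The number $6/7$ in (F) is not claimed to be optimal, and one may ask whether every form bound below $1$ suffices. Sign-changing potentials and large repulsive couplings are not covered.
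- We do not know whether the $\varepsilon$ in the cost can be removed, as it can when $V=0$ and $E=(0,T)$.
- Theorem 2.1(ii) and the pointwise bang-bang property use continuity of the paths to find a cylinder free of poles. For merely measurable paths they remain open.

## Appendix. Proof of Lemma 2.3

Put $F=|f|$, and let $r$ denote the length of the spatial argument of a convolution kernel. We repeatedly use that $(X+\gamma^2)^{-1}$ has kernel $e^{-\gamma r}/(4\pi r)$ when $\operatorname{Re}\gamma>0$. All decimal coefficients of polynomials below are exact.

**Step 1: removing the singular part of $S$.** Fix $\alpha_0\in\{\frac12,1\}$ and set
$$\alpha=\min(|\sigma|/2,\alpha_0),\qquad S_\alpha=\operatorname{Re}\frac1{X+(\alpha+i)^2}=\frac{\lambda+\alpha^2}{(\lambda+\alpha^2)^2+4\alpha^2}.$$
As a function of $\sigma$, the difference $e^{-\alpha r}-e^{-\alpha_0r}$ is even, continuous, compactly supported and convex on $(0,\infty)$. By Pólya's criterion, it is the Fourier transform of an integrable function $p_r(t)\ge0$.

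The space-time kernel of $S_\alpha-S_{\alpha_0}$ is therefore $p_r(t)\cos r/(4\pi r)$. Its modulus is at most $p_r(t)/(4\pi r)$, which is the kernel of $(X+\alpha^2)^{-1}-(X+\alpha_0^2)^{-1}$. Consequently,
$$|\langle f,(S_\alpha-S_{\alpha_0})f\rangle|\le\Big\langle F,\Big(\frac1X-\frac1{X+\alpha_0^2}\Big)F\Big\rangle.\tag{A.1}$$
The right side no longer couples different times.

It remains to bound $R=S-S_\alpha+S_{\alpha_0}$. For $|\sigma|\ge2\alpha_0$ we have $R=S$, which lies between $0$ and its value at $|\sigma|=2\alpha_0$. So a bound $\pm R\le m(X)$ with $m\ge0$ needs to be checked only for $0<|\sigma|\le2\alpha_0$. In that range, direct calculation gives
$$R=S_{\alpha_0}+e_0,\qquad e_0=\frac{\zeta-4}{(\zeta+4)^2+4\alpha^2},\qquad\zeta=\frac{\lambda^2}{\alpha^2}+\lambda\ge\frac{\lambda^2}{\alpha_0^2}+\lambda.$$
Whenever $e_0>0$,
$$\frac1{e_0}\ge\zeta+12+\frac{64}{\zeta-4}\ge\max\Big(32,\ \zeta+12,\ \frac34\zeta+21\Big).\tag{A.2}$$

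**Step 2: the choice $\alpha_0=1$, and case (F).** Now $\zeta\ge X^2-X$, and $S_1=X/(X^2+4)\ge0$ has kernel $e^{-r}\cos r/(4\pi r)$. Since $3X^2-31X+84>0$, (A.2) gives $R\le S_1+1/(7X)$. Taking absolute values of the kernels and adding (A.1), we obtain
$$\langle f,Sf\rangle\le\tfrac87\langle F,X^{-1}F\rangle.\tag{A.3}$$

In the other direction, $-R\le(4-\zeta)_+/(\zeta+4)^2$. This is at most $68/225$ for all $X$, because $\zeta\ge-1/4$. It is at most $1/18$ for $X\ge2$, and it vanishes for $X\ge3$. Hence $-R\le\frac{11}{12}(X+1)^{-1}$, and
$$-\langle f,Sf\rangle\le\langle F,(X^{-1}+B_-)F\rangle,\qquad B_-=-\frac1{12(X+1)}.\tag{A.4}$$

Assume (F), and fix $t$. Put $w=(-\Delta)^{-1}F$. Then $\int|\nabla w|^2=\int|V||v|w$, so Cauchy–Schwarz gives $\langle F,X^{-1}F\rangle\le\frac67\int|V|v^2$. Moreover,
$$\rho\int_{\mathbb S^2}|\hat f(\rho e)|^2de=4\pi\iint\frac{\sin(\rho|x-y|)}{|x-y|}f(x)f(y)\,dx\,dy\le16\pi^2\langle F,X^{-1}F\rangle.$$
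As $\frac87\cdot\frac67<1$, (A.3) and (A.4) prove the lemma in case (F).

**Step 3: the choice $\alpha_0=\frac12$.** For (P) we must avoid the factor $8/7$. Put
$$D_1=(X-0.6)^2+1.6,\qquad D_2=(X-0.75)^2+1,\qquad D_3=(X-3.6)^2+6.4.$$
We claim that $R\le X/D_1$. Since $S_{1/2}=(X-0.75)/D_2$, this amounts to
$$e_0\le\frac{Y}{D_1D_2},\qquad Y=0.45X^2-1.2975X+1.47.$$

The polynomial $4Y-D_2=0.8X^2-3.69X+4.3175$ has negative discriminant, so $Y>D_2/4$. For $X\le3$ we have $D_1<8$, and the claim follows from $e_0\le1/32$.

For $X\ge3$, the polynomial $15Y-4D_2=2.75X^2-13.4625X+15.8$ is increasing and positive. Also $\zeta\ge4X^2-7X+3$, which gives
$$\zeta+12-\tfrac{15}4D_1\ge\tfrac14(X-5)^2+1.4>0.$$
By (A.2), $e_0\le4/(15D_1)\le Y/(D_1D_2)$. This proves the claim.

Let $\gamma=\sqrt{2/5}$ and $A=3/(10\gamma)$. The kernel of $X/D_1$ is $e^{-\gamma r}(\cos r+A\sin r)/(4\pi r)$. The inequality $|x|\le(1+x^2)/2$ gives
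$$|\cos r+A\sin r|\le\frac{129}{160}+\frac{31}{160}\cos2r+\frac A2\sin2r.$$
Transforming back and adding (A.1), we find
$$\langle f,Sf\rangle\le\langle F,(X^{-1}+B_+)F\rangle,\tag{A.5}$$
where
$$B_+=-\frac1{X+0.25}+\frac{129}{160(X+0.4)}+\frac{\frac{31}{160}(X-3.6)+0.6}{D_3}.$$

We need two properties of this function:
$$\int_0^\infty B_+\,dX\le-\frac13,\qquad|B_+|\le\frac3{(1+X)^2}.\tag{A.6}$$
The integral equals
$$-\ln\frac85-\frac{31}{160}\ln11+\frac{3\arctan\sqrt{10}}{2\sqrt{10}}<-0.470-0.464+0.600<-\frac13.$$
For the pointwise bound, write
$$B_+=-\frac{0.15}{(X+0.25)(X+0.4)}+\frac{1.375X-3.79}{(X+0.4)D_3}.$$
After multiplication by $(1+X)^2$, the first term lies in $[-1.5,0]$ and the second in $[-1.5,3]$. To check the latter, note that $(1+X)^2/(X+0.4)$ is always at most $X+2.5$, and is at most $X+2$ when $X\ge\frac12$. Then use
$$(3.79-1.375X)(X+2.5)\le9.6\le1.5D_3$$
and
$$3D_3-(1.375X-3.79)(X+2)=1.625X^2-20.56X+65.66>0.$$

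**Step 4: a Hardy inequality with the sharp constant.** Let $B$ be $B_+$ or $B_-$. We show that every $F\ge0$ on $\mathbb R^3$ with $|x|F\in L^2$ satisfies
$$\langle F,(X^{-1}+B)F\rangle+c\int\min(|x|^{5/2},|x|^{3/2})F^2\,dx\le4\int|x|^2F^2\,dx.\tag{A.7}$$
By Hardy's inequality for $\hat F$, the deficit
$$\mathcal H=4\int|x|^2F^2-\langle F,X^{-1}F\rangle=(2\pi)^{-3}\int\Big(4|\nabla\hat F|^2-\frac{|\hat F|^2}{|\eta|^2}\Big)d\eta$$
is non-negative. Since $|B|\le X^{-1}$, all terms in (A.7) are continuous in the norm $\||x|F\|_{L^2}$. We may thus assume $F\in C_c^\infty$.

We first prove
$$\mathcal H-\langle F,BF\rangle\ge\frac1{84}\mathcal H_1,\qquad\mathcal H_1:=\mathcal H+\langle F,(1+X)^{-2}F\rangle.\tag{A.8}$$
For $B_-$ this is clear. For $B_+$ it suffices to argue on each ray, because the angular derivatives contribute a non-negative term to $\mathcal H$. Put
$$\theta=\frac{\rho^2}{1+\rho^2},\qquad Z(\theta)=\rho^{1/2}\hat F(\rho e),\qquad\tilde B=(1+X)^2B_+.$$
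Up to a common factor, the radial parts of $\mathcal H$, $\langle F,B_+F\rangle$ and $\langle F,(1+X)^{-2}F\rangle$ are, respectively,
$$\mathcal E=16\int_0^1\theta(1-\theta)|Z'|^2d\theta,\qquad\int_0^1\tilde B|Z|^2d\theta,\qquad\int_0^1|Z|^2d\theta.$$
Let $m=|\int_0^1Z|$, and let $n^2$ be the variance of $Z$ on $(0,1)$. The first positive eigenvalue of the Legendre operator $-\partial_\theta\,\theta(1-\theta)\partial_\theta$ is $2$, so $\mathcal E\ge32n^2$. By (A.6), $\int_0^1\tilde B\,d\theta\le-\frac13$ and $|\tilde B|\le3$. Therefore
$$\int_0^1\tilde B|Z|^2d\theta\le-\frac13m^2+6mn+3n^2\le-\frac1{84}m^2+31n^2.$$
Hence $\mathcal E-\int\tilde B|Z|^2\ge\frac1{84}(\mathcal E+m^2+n^2)$, which proves (A.8).

It remains to bound the weighted integral in (A.7) by $C\mathcal H_1$. Let $w=(-\Delta)^{-1}F\ge0$, and regard $W=|x|^{1/2}w$ as a function of $(s,e)=(\ln|x|,x/|x|)$. Completing the square gives
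$$\mathcal H=\int_{\mathbb R^3}\Big(2|x|F-\frac w{2|x|}\Big)^2dx+\int_{\mathbb R\times\mathbb S^2}|\nabla W|^2.\tag{A.9}$$
The kernel of $(1+X)^{-2}$ is $e^{-r}/(8\pi)$, so $(\int_{B_3}F)^2\le C\mathcal H_1$. The first term of (A.9) then gives $(\int_{0<s<1}W)^2\le C\mathcal H_1$. By Poincaré's inequality on $(0,1)\times\mathbb S^2$ and Cauchy–Schwarz in $s$, the second term gives
$$\int\min(|x|^{1/2},|x|^{-1/2})\frac{w^2}{|x|^2}\,dx=\int_{\mathbb R\times\mathbb S^2}e^{-|s|/2}W^2\le C\mathcal H_1.$$
Using the first term of (A.9) once more, we obtain the required bound, and (A.7) follows.

**Step 5: case (P).** For $\frac12<\beta<\frac32$, the Sobolev trace theorem and scaling give
$$\rho\int_{\mathbb S^2}|\hat g(\rho e)|^2de\le C\rho^{2\beta-2}\int|x|^{2\beta}g^2\,dx.$$
Apply this with $\beta=\frac54$ to the part of $g$ in $B_1$, and with $\beta=\frac34$ to the rest. Together with (A.7) and translation invariance, this shows that for every $y\in\mathbb R^3$,
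$$\langle|g|,(X^{-1}+B)|g|\rangle+c[g]^2\le4\int|x-y|^2g^2\,dx.\tag{A.10}$$

Fix $t$. Put $\bar V(x)=\int|x-y|^{-2}d\nu_t(y)$ and $f_y(x)=f(x)/(4|x-y|^2\bar V(x))$. Then $f$ and $F$ are the averages of $f_y$ and $|f_y|$ with respect to the probability measure $4\nu_t$. Since $X^{-1}+B\ge0$ and $[\,\cdot\,]$ is a norm, Jensen's inequality and (A.10) give
$$\langle F,(X^{-1}+B)F\rangle+c[f]^2\le16\iint|x-y|^2f_y^2\,dx\,d\nu_t(y)=\int\frac{f^2}{\bar V}\,dx\le\int|V|v^2\,dx.$$
Integrate in $t$, and use (A.5) if $V\ge0$ and (A.4) if $V\le0$. This completes the proof. ∎
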